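# A Short Proof for Nonlinear Axiomatic Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-norm attribution method scores the players of a cooperative game by the coefficients of a best additive approximation in the $p$-norm. Li, Liu, Yu and Low proved that, for $1<p\le\infty$, it satisfies consistency, equal treatment, monotonicity and translation invariance, and that with more than two players it is linear exactly when $p=2$. Their proof treats finite and infinite $p$ separately and relies on Weber's representation theorem. We give a short, self-contained proof for all these exponents at once. Pairing the coalitions that differ in one player separates that player's coefficient from the other variables. This yields monotonicity and consistency, and it reduces linearity to the equation $(m-1)^{1/(p-1)}=m-1$, where $m=2^{n-1}$. The same idea proves their conjecture that the weighted $p$-norm method is linear only for $p=2$.

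## 1 Introduction

Shapley [1953] showed that a few axioms determine how the value of a cooperative game $U\colon 2^{[n]}\to\mathbb R$ is divided among its $n$ players. Giving up efficiency leads to the semi-values [Dubey et al., 1981], several of which come from fitting an additive game to $U$. For example, ordinary least squares gives the Banzhaf value [Hammer and Holzman, 1992], and least squares with product weights gives the weighted Banzhaf values [Marichal and Mathonet, 2011]. Charnes et al. [1988] studied related extremal problems, including ones in other norms.

Semi-values are all linear, however, and Li et al. [2026] argue that linearity can harm player rankings. They therefore fit the additive game in the $p$-norm. Their main theorem says that the resulting method $\phi^p$ keeps four standard axioms for $p\in(1,\infty]$ and, with more than two players, is nonlinear unless $p=2$. Theirs is the only earlier proof that we know of. In this work, we derive the theorem from one identity for the approximation error.

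**Our contributions.** We rewrite the errors at $S$ and $S\cup\{i\}$ in terms of their mean and their difference (Lemma 3.1).

- This gives a short proof of the full theorem, for every $p\in(1,\infty]$ and every number of players (Theorem 4.1). It needs no representation theorem, and the only minimizer it computes is that of a function of one variable.
- The same construction settles the conjecture of Li et al. [2026, Section 4.3] on weighted norms (Theorem 4.2).

As a complement, we prove directly the result on the Shapley value that motivates their methods (Theorem 4.3).

## 2 Background

### 2.1 Notation

For $n\ge2$, write $[n]=\{1,\dots,n\}$, and let $\mathcal G_n$ be the vector space of utility functions $U\colon2^{[n]}\to\mathbb R$. The additive utility function with coefficients $\mathbf x\in\mathbb R^n$ and bias $b\in\mathbb R$ is

$$A_n(S;\mathbf x,b)=b+\sum_{j\in S}x_j .$$

The marginal contributions of player $i$ are

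$$\Delta_iU(S)=U(S\cup\{i\})-U(S),\qquad S\subseteq[n]\setminus\{i\}.$$

We regard functions on finite sets as vectors, with the usual norms $\|\cdot\|_p$. The bracket $[\![\cdot]\!]$ equals $1$ on a true statement and $0$ on a false one.

### 2.2 Axioms in Cooperative Game Theory

An attribution method assigns a vector $\phi(U)\in\mathbb R^n$ to each $U\in\mathcal G_n$, for every $n\ge 2$. We use the axioms in the form given by Li et al. [2026].

- **Linearity** on $\mathcal G_n$: the map $\phi\colon\mathcal G_n\to\mathbb R^n$ is linear.
- **Consistency**: if $U\in\mathcal G_n$ and $U^+\in\mathcal G_{n+1}$ satisfy $U^+(S)=U(S\cap[n])+c\,[\![n+1\in S]\!]$ for all $S$, then $\phi(U^+)=(\phi(U),c)$.
- **Equal Treatment**: $\phi_i(U)=\phi_j(U)$ whenever $U(S\cup\{i\})=U(S\cup\{j\})$ for all $S\subseteq[n]\setminus\{i,j\}$.
- **Monotonicity**: $\Delta_iU\ge0$ implies $\phi_i(U)\ge0$, and $\Delta_iU\le0$ implies $\phi_i(U)\le0$.
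- **Translation Invariance**: adding a constant to $U$ does not change $\phi(U)$.

### 2.3 The $p$-Norm Attribution Methods

Consider the problem

$$\operatorname*{minimize}_{\mathbf x\in\mathbb R^n,\ b\in\mathbb R}\ \|U-A_n(\cdot;\mathbf x,b)\|_p . \tag{1}$$

Let $\mathrm{OS}_p(U)$ consist of the $\mathbf x$-parts of its minimizers. The vector $\phi^p(U)$ is the point of $\mathrm{OS}_p(U)$ with the least Euclidean norm.

This point exists and is unique. Indeed, $(\mathbf x,b)\mapsto A_n(\cdot;\mathbf x,b)$ is linear and injective, so the objective is convex and coercive. Hence $\mathrm{OS}_p(U)$ is nonempty, compact and convex.

## 3 Motivations

### 3.1 The Existing Proof

Li et al. [2026, Appendix A] verify the axioms through first-order conditions when $p<\infty$, and through a separate study of the extreme errors when $p=\infty$. To rule out linearity, they use the theorem of Weber [1988] to write a linear $\phi^p$ as an average of marginal contributions with unknown weights. For finite $p$, two test games determine the weights and a third forces $p=2$. Another family of games handles $p=\infty$.

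Nonlinearity is much easier to see when one approximates by constants alone. The linearity of best approximation in $L_p$, including this case, is a classical subject [Ando, 1966; Landers and Rogge, 1979]. We use no result from that literature, but it suggests looking for games on which problem (1) becomes approximation by a constant.

### 3.2 Pairing Coalitions

Splitting a function into its mean and its difference along one coordinate is standard on the Boolean cube [e.g., O'Donnell, 2014, Chapter 2]. We apply it to the error in (1). For $p\in(1,\infty]$, let

$$\nu(s,d)=\|(s-d/2,\ s+d/2)\|_p$$

be the norm of a pair with mean $s$ and difference $d$. Then *$\nu$ depends only on $|s|$ and $|d|$, and is strictly increasing in each*. For $p<\infty$, this holds because $\nu^p$ is even and strictly convex in each variable. For $p=\infty$, we have $\nu(s,d)=|s|+|d|/2$.

Fix a player $i$, and replace the variable $b$ by $a=b+x_i/2$. For $S\subseteq[n]\setminus\{i\}$, the errors at $S$ and $S\cup\{i\}$ have difference $\Delta_iU(S)-x_i$ and mean

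$$M(S)=\frac{U(S)+U(S\cup\{i\})}{2}-a-\sum_{j\in S}x_j .$$

Grouping the errors in these pairs gives

$$\|U-A_n(\cdot;\mathbf x,b)\|_p=\Big\|\Big(\nu\big(M(S),\ \Delta_iU(S)-x_i\big)\Big)_{S\subseteq[n]\setminus\{i\}}\Big\|_p. \tag{2}$$

The variable $x_i$ occurs only in the differences, and all other variables occur only in the means.

**Lemma 3.1.** *Let $p\in(1,\infty]$, $U\in\mathcal G_n$, $\mathbf x\in\mathrm{OS}_p(U)$ and $i\in[n]$.*

*(i) We have $\min_S\Delta_iU(S)\le x_i\le\max_S\Delta_iU(S)$.*

*(ii) If $U(S\cup\{i\})=-U(S)$ for all $S\subseteq[n]\setminus\{i\}$, then $x_i$ minimizes $t\mapsto\|\Delta_iU-t\|_p$ over $\mathbb R$.*

*Proof.* (i) If $x_i$ lies outside the interval, move it to the nearer endpoint, keeping $a$ and the other $x_j$ fixed. Every $|\Delta_iU(S)-x_i|$ strictly decreases, so every entry on the right of (2) strictly decreases. The norm then strictly decreases, also for $p=\infty$, contradicting optimality.

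(ii) Fix $x_i=t$. Taking $a=0$ and $x_j=0$ for $j\ne i$ makes $M\equiv0$, which minimizes every entry in (2). The least error attainable with $x_i=t$ is therefore $\nu(0,1)\,\|\Delta_iU-t\|_p$, and $\nu(0,1)>0$. ∎

Bounds as in (i) are known as reasonableness, a notion going back to Milnor [1952]. Li et al. [2026] also compare the errors at $S$ and $S\cup\{i\}$ when proving monotonicity. Shifting the bias together with $x_i$ is what lets one comparison cover every $p$ and give (ii) as well.

## 4 Main Results

### 4.1 Nonlinear Attribution Methods

**Theorem 4.1** (Li et al., 2026, Section 4.3). *For every $p\in(1,\infty]$, the method $\phi^p$ satisfies consistency, equal treatment, monotonicity and translation invariance. For each $n>2$, it is linear on $\mathcal G_n$ if and only if $p=2$.*

*Proof.* **Translation Invariance.** A constant added to $U$ is absorbed by $b$, so $\mathrm{OS}_p(U)$ does not change.

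**Equal Treatment.** The hypothesis says that exchanging players $i$ and $j$ preserves $U$. Exchanging $x_i$ and $x_j$ therefore preserves $\mathrm{OS}_p(U)$. It also preserves the Euclidean norm, so it fixes the unique least-norm point.

**Monotonicity.** This follows from Lemma 3.1(i).

**Consistency.** Since $\Delta_{n+1}U^+\equiv c$, Lemma 3.1(i) forces $x_{n+1}=c$ in every optimal solution for $U^+$. With $x_{n+1}=c$, the error vector for $U^+$ consists of two copies of the error vector for $U$. The two objectives thus differ by the constant factor $\|(1,1)\|_p$. Hence $\mathrm{OS}_p(U^+)=\mathrm{OS}_p(U)\times\{c\}$, whose least-norm point is $(\phi^p(U),c)$.

**Linearity.** For $p=2$, the best additive approximation is an orthogonal projection, so its coefficients are linear in $U$.

For the converse, put $m=2^{n-1}$ and $q=1/(p-1)$, with $q=0$ if $p=\infty$. For each of the $m$ sets $T\subseteq[n-1]$, let $W_T\in\mathcal G_n$ equal $-\frac12$ at $T$, $\frac12$ at $T\cup\{n\}$, and $0$ elsewhere. The vector $\Delta_nW_T$ has one entry $1$ and $m-1$ entries $0$. By Lemma 3.1(ii), $\phi^p_n(W_T)$ minimizes

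$$t\mapsto\|(1-t,\ \underbrace{t,\dots,t}_{m-1})\|_p .$$

The unique minimizer is $\frac12$ if $p=\infty$. Otherwise it is the root in $(0,1)$ of $(1-t)^{p-1}=(m-1)t^{p-1}$. In both cases,

$$\phi_n^p(W_T)=\frac1{1+(m-1)^q}.$$

In the game $\sum_TW_T$, every marginal contribution of player $n$ is $1$, so $\phi^p_n(\sum_TW_T)=1$ by Lemma 3.1(i). Linearity therefore requires

$$\frac{m}{1+(m-1)^q}=1,\qquad\text{that is,}\qquad (m-1)^q=m-1 .$$

Since $n>2$, we have $m-1>1$. Thus $q=1$, which means $p=2$. ∎

The argument for translation invariance is that of Li et al. [2026], and obtaining equal treatment from the least-norm rule follows them and Yan and Procaccia [2021]. The last step does not use that rule. It therefore shows that, for $n>2$, no selection from $\mathrm{OS}_\infty$ is linear.

At $p=1$, the function $\nu(s,d)=\max(2|s|,|d|)$ is no longer strictly increasing. This agrees with the failure of consistency for $\phi^1$ found by Li et al. [2026].

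### 4.2 Weighted Extensions

For $\omega\in(0,1)$ and $p\in(1,\infty)$, let $\phi^{p,\omega}(U)$ be the $\mathbf x$-part of the unique minimizer of

$$\sum_{S\subseteq[n]}\omega^{|S|}(1-\omega)^{n-|S|}\,\big|U(S)-A_n(S;\mathbf x,b)\big|^p. \tag{3}$$

Li et al. [2026, Section 4.3] note that this method retains the four axioms, and leave the characterization of its linearity as a conjecture.

**Theorem 4.2.** *Let $\omega\in(0,1)$, $p\in(1,\infty)$ and $n>2$. Then $\phi^{p,\omega}$ is linear on $\mathcal G_n$ if and only if $p=2$.*

The proof, given in Appendix A, replaces the values $-\frac12$ and $\frac12$ in $W_T$ by $-\theta$ and $1-\theta$ for a suitable $\theta$.

### 4.3 The Shapley Value and Player Rankings

Let $\Pi_n$ be the set of permutations of $[n]$, and write $S_k(\pi)=\{\pi(1),\dots,\pi(k)\}$. The inclusion AUC of a ranking $\pi$ is $\mathrm{AUC}(\pi;U)=\sum_{k=1}^nU(S_k(\pi))$. The Shapley value $\phi_i^{\mathrm{Shap}}(U)$ is the average over $\Pi_n$ of $\Delta_iU(P)$, where $P$ is the set of players preceding $i$.

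Li et al. [2026, Theorem 4.1] partition $\Pi_n$ into at least two classes so that the optimal rankings can be forced into any class without changing the Shapley value. Their proof uses a basis of the null space due to Yokote et al. [2016]. The following explicit partition, which need not coincide with theirs, gives their statement without such a basis.

**Theorem 4.3.** *For $n\ge3$, partition $\Pi_n$ into the $n!/2$ pairs $\{\pi,\bar\pi\}$, where $\bar\pi$ is $\pi$ in reverse order. For each pair and each $U\in\mathcal G_n$, some $U'\in\mathcal G_n$ satisfies*

$$\phi^{\mathrm{Shap}}(U+U')=\phi^{\mathrm{Shap}}(U)\quad\text{and}\quad\operatorname*{arg\,max}_{\sigma\in\Pi_n}\mathrm{AUC}(\sigma;U+U')\subseteq\{\pi,\bar\pi\}.$$

The proof, also in Appendix A, rests on the well-known self-duality of the Shapley value.

## 5 Conclusion

Pairing coalitions isolates one player's coefficient in the additive approximation problem. That coefficient must lie between the player's extreme marginal contributions, which gives monotonicity and consistency. On games that change sign when the player joins, it is the best constant approximation to those contributions, which gives nonlinearity for every $p\ne2$. The latter argument extends to weighted norms and settles the conjecture of Li et al. [2026].

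## Appendix A: Missing Proofs

Theorem 4.1 uses nothing from this appendix.

*Proof of Theorem 4.2.* For $p=2$, minimizing (3) is an orthogonal projection for a weighted inner product, so $\phi^{2,\omega}$ is linear. Now suppose $p\neq2$, and put $q=1/(p-1)$.

**One pair of errors.** For $\lambda\in(0,1)$, differentiation shows that the strictly convex function $f_\lambda(t)=\lambda|1-t|^p+(1-\lambda)|t|^p$ has the unique minimizer

$$\tau(\lambda)=\frac{\lambda^q}{\lambda^q+(1-\lambda)^q}.$$

Set $\theta=\tau(\omega)$ and $\kappa=f_\omega(\theta)>0$. Any pair with $u\ne v$ can be written as $(u,v)=(v-u)(-t,1-t)$ for some $t$. Hence, for all real $u$ and $v$,

$$(1-\omega)|u|^p+\omega|v|^p\ge\kappa|v-u|^p, \tag{4}$$

with equality when $(u,v)$ is a multiple of $(-\theta,1-\theta)$.

**The test games.** For $S\subseteq[n-1]$, put $w_S=\omega^{|S|}(1-\omega)^{n-1-|S|}$. These numbers are positive and sum to $1$. In (3), the sets $S$ and $S\cup\{n\}$ have weights $(1-\omega)w_S$ and $\omega w_S$.

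For $T\subseteq[n-1]$, let $W_T$ equal $-\theta$ at $T$, $1-\theta$ at $T\cup\{n\}$, and $0$ elsewhere. Fix $x_n=t$. The errors at $S$ and $S\cup\{n\}$ differ by $[\![S=T]\!]-t$, so (4) bounds the objective below by

$$\kappa\sum_{S\subseteq[n-1]}w_S\,\big|[\![S=T]\!]-t\big|^p=\kappa f_{w_T}(t).$$

The choice $b=-\theta t$ and $x_1=\dots=x_{n-1}=0$ attains this bound, since each pair of errors is then $([\![S=T]\!]-t)(-\theta,1-\theta)$. Therefore $\phi^{p,\omega}_n(W_T)=\tau(w_T)$.

**Non-Linearity.** The sum $\sum_TW_T$ is the additive game $S\mapsto[\![n\in S]\!]-\theta$, in which player $n$ receives $1$. Linearity would thus give $\sum_T\tau(w_T)=1$.

Since $n>2$, the sum $1-w_T=\sum_{S\ne T}w_S$ has at least two positive terms. If $q>1$, it follows that $(1-w_T)^q>\sum_{S\ne T}w_S^q$, and so

$$\sum_T\tau(w_T)<\sum_T\frac{w_T^q}{\sum_Sw_S^q}=1 .$$

If $0<q<1$, both strict inequalities are reversed. In either case, $\phi^{p,\omega}$ is not linear. ∎

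*Proof of Theorem 4.3.* Let $W$ be the indicator function of the family $\{S_k(\pi),S_k(\bar\pi):0\le k\le n\}$.

**The Shapley value of $W$ is zero.** The family is closed under complements, so $W(S)=W([n]\setminus S)$. If $P$ is the set of players preceding $i$ in a ranking, then $Q=[n]\setminus(P\cup\{i\})$ precedes $i$ in the reversed ranking. Since

$$\Delta_iW(Q)=W(P)-W(P\cup\{i\})=-\Delta_iW(P),$$

the terms defining $\phi_i^{\mathrm{Shap}}(W)$ cancel in pairs.

**Only $\pi$ and $\bar\pi$ maximize the AUC of $W$.** The number $\mathrm{AUC}(\sigma;W)$ is an integer at most $n$, and it equals $n$ for $\sigma\in\{\pi,\bar\pi\}$. Conversely, if it equals $n$, then $S_k(\sigma)\in\{S_k(\pi),S_k(\bar\pi)\}$ for every $k$. Exchanging $\pi$ and $\bar\pi$ if necessary, assume $\sigma(1)=\pi(1)$. For $1\le k<n$, the set $S_k(\bar\pi)$ omits $\pi(1)$, so $S_k(\sigma)=S_k(\pi)$. Hence $\sigma=\pi$.

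Now take $U'=cW$ with $c>\max_\sigma\mathrm{AUC}(\sigma;U)-\min_\sigma\mathrm{AUC}(\sigma;U)$. Both claims follow because the Shapley value and the AUC are linear in the utility function. ∎
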